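# Geometry from Signalling: Exact Rigidity of Void-free Causal Sets in Asymptotically de Sitter Vacuum and Minkowski Space-times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventions reveal which events signal to which others. If this order is known only on a discrete set of events, it is expected to fix the geometry only down to the spacing between them. We show that an infinite discrete set can fix it exactly. We consider locally finite sets without light-like pairs that are *void-free*, meaning that they meet every causal diamond with one tip at infinity. First, for space-times of dimension at least 2+1 with a smooth, compact, space-like future infinity, we prove that the order of such a set determines the conformal geometry to infinite order at infinity. Second, if two maximal 3+1-dimensional asymptotically de Sitter vacuum space-times of this kind contain isomorphic void-free sets, then they are isometric up to a constant scale, by a map that matches all sufficiently late events. Within this class, this gives an exact form of the Hauptvermutung of causal set theory for Poisson sprinklings of any fixed density above $\Lambda^2/4\pi$. Finally, consider a void-free set in Minkowski space-time of dimension at least 3+1. Up to isometries and dilations, it has no other void-free realization in any globally hyperbolic, null complete space-time of the same dimension that obeys the null convergence condition. Like conicality, the rigidity of the positions of events fails in one spatial dimension.

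## 1 Introduction

A causal model describes the flow of information without mentioning space or time. Relativity describes it through light cones. The affects framework of Vilasini and Colbeck [2] relates the two by embedding the variables of a model in a space-time and imposing no superluminal signalling (NSS).

Grothus and Vilasini [1] found that the consequences of NSS depend on a rigidity property of light cones, which they called *conicality*: the joint future of finitely many events determines those events that shape it. It holds in Minkowski space-time with $d\ge2$ spatial dimensions and fails for $d=1$. They have since shown that it excludes detectable causal loops [3], and Ling and Paganini [4] have established it for a class of curved space-times.

These works ask how a given geometry constrains signalling. The open questions of [1] also point in the opposite direction. What survives of light cone rigidity in discrete models of space-time? Can distance and curvature be recovered from the graph-theoretic data of a causal model?

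For a continuum of events with $d\ge2$, the causal order determines Minkowski space-time up to scale [5], and a distinguishing space-time up to a conformal factor [6]. For discrete events, the corresponding statement is the *Hauptvermutung* of causal set theory [7]. It conjectures that two space-times containing the same order at the same density agree approximately, on scales larger than the spacing of the events.

There has been much recent progress on this conjecture. Müller [8] examined several precise formulations, and Mondino and Sämann [9] treated converging sequences of causal sets. Braun [10] recovered the metric from the laws of random samples of all sizes, and Madsen [11] proved approximate uniqueness in the limit of high density. Boguñá and Krioukov [12] estimated distances from overlaps of light cones. In these results, exact conclusions require the events to become dense.

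Here we prove exact statements for one locally finite set of events, using its order alone. The starting point is the observation behind conicality, that a late piece of a light cone identifies its vertex. An event may have no neighbour within a given distance, but its light cone runs on forever, and arbitrarily late events record on which side of it they fall. We show that these records determine the trace of the cone at infinity, and the conformal geometry there. For asymptotically de Sitter vacuum space-times with smooth compact future infinity, Einstein's equations then determine everything else. To our knowledge, no earlier result recovers a curved space-time exactly from the order of a locally finite set.

The passage from a discrete isomorphism to a quasiconformal boundary map, and then to an isometry, follows the pattern of Mostow rigidity [13]. Reconstruction from a continuum of light cone cuts goes back to Kozameh and Newman, and to Engelhardt and Horowitz [14]. Our Minkowski theorem has a Riemannian relative due to Eilat and Klartag [15]: a complete surface containing an isometric copy of a planar net is flat. That result starts from exact distances, whereas we have only an order.

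## 2 Summary of contributions

**I. The order of a void-free causal set determines the points at infinity.** Section 4 introduces void-free causal sets. The condition makes no reference to volume and permits arbitrarily large finite gaps. An isomorphism between two such sets identifies the pasts of observers in the two space-times (Lemma 4.2).

**II. Exact reconstruction with a positive cosmological constant.** Section 5 treats space-times with a smooth, compact, space-like future infinity. For $d\ge2$, and without field equations, the order fixes the conformal geometry to infinite order at infinity (Theorem 5.5). Our main result, Theorem 5.8, concerns maximal asymptotically de Sitter vacuum space-times with $d=3$. Within this class, the order fixes the whole metric up to a constant, together with the positions of all late events. The class contains all small vacuum perturbations of de Sitter space-time, so gravitational waves are recovered however short their wavelength.

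**III. Rigidity of Minkowski space-time.** In Section 6, one space-time is Minkowski space-time with $d\ge3$. The other is any globally hyperbolic, null complete space-time of that dimension obeying the null convergence condition. If they share a void-free causal set, the second is also Minkowski space-time, and the two sets are similar (Theorem 6.2). We also show that void-free causal sets in Minkowski space-time with $d\ge2$ are conical posets.

Section 7 states the consequences for causal models and illustrates the role of the assumptions. All results concern infinite sets. They do not settle the Hauptvermutung for finite causal sets or for general space-times.

## 3 Review of signalling and space-time order

### 3.1 Space-times

Space-times $(M,g)$ are smooth, connected, time-oriented and globally hyperbolic, of dimension $d+1$. We write $p\prec q$ if $q\ne p$ lies in the causal future $J^+(p)$, and $p\ll q$ if $q$ lies in the chronological future $I^+(p)$. A *homothety* is a diffeomorphism that preserves time orientation and multiplies the metric by a positive constant.

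A *terminal indecomposable past* (TIP) is a set $I^-(\gamma)$, where $\gamma$ is a future-inextendible time-like curve [16]. It consists of everything that the observer $\gamma$ will ever see. Terminal indecomposable futures (TIFs) are defined dually.

We use the following standard facts [16–18].

- The closure of $I^+(p)$ is $J^+(p)$.
- A causal curve from $p$ to a point outside $I^+(p)$ is an unbroken null geodesic.
- Future-inextendible causal curves whose initial points converge to $p$ have a future-inextendible causal limit curve starting at $p$.
- The past of a future-inextendible causal curve is a TIP.

### 3.2 Affects relations and embeddings

In a causal model, a random variable $X$ *affects* another one $Y$, written $X\vDash Y$, if some intervention on $X$ changes the distribution of $Y$ [2]. We need only these relations between individual variables, and we allow countably many variables. We call the transitive closure of $\vDash$ the *signalling order*.

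A non-degenerate embedding assigns distinct locations $O(X)\in M$ to the variables. NSS then requires $O(X)\prec O(Y)$ whenever $X\vDash Y$. A model without signalling is compatible with every embedding, so inferring geometry requires a converse.

**Definition 3.1 (Tight embedding).** A non-degenerate embedding is *tight* if $X$ precedes $Y$ in the signalling order exactly when $O(X)\prec O(Y)$.

**Example 1 (Every countable set carries a tightly embedded model).** Place a bit $X_b$ at each point $b$ of a countable set $A\subset M$. Each $b$ independently selects at most one parent. Every $a\prec b$ in $A$ has positive probability of being selected, and no parent is selected with probability at least $1/2$. The bit $X_b$ copies its parent, and equals $0$ if it has none.

Chains of parents are almost surely finite, so all bits vanish without intervention. Under $\mathrm{do}(X_a=1)$, another bit $X_b$ equals $1$ with positive probability exactly when $a\prec b$.

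## 4 Void-free causal sets

**Definition 4.1 (Void-free causal set).** A *causal set in $M$* is a subset $A\subset M$, ordered by $\prec$, such that:

1. every compact subset of $M$ contains finitely many points of $A$;
2. $a\prec b$ implies $a\ll b$ for $a,b\in A$.

It is *future void-free* if, in addition,

3. $A\cap I^+(p)\cap P\neq\emptyset$ for every TIP $P$ and every $p\in P$.

It is *void-free* if the time reverse of condition 3 also holds.

**Operational motivation for the definition.** Suppose an observer sends a signal from some point of an inextendible world line. Condition 3 says that an event of $A$ receives it and can send a reply that reaches the observer. The waiting time may be arbitrarily long.

A *sprinkling of density $\rho$* is a Poisson process with intensity $\rho\,d\mathrm{vol}_g$. It satisfies conditions 1 and 2 almost surely, since compact sets have finite volume and light cones have volume zero. We verify condition 3 in Corollary 5.9 and Proposition 6.1.

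A chain $a_1\prec a_2\prec\cdots$ in $A$ is said to *generate* the set $\bigcup_j I^-(a_j)$.

**Lemma 4.2 (Transport of TIPs).** *Let $\varphi:A\to A'$ be an order isomorphism between future void-free causal sets in $M$ and $M'$. The TIPs of $M$ are exactly the sets generated by infinite chains in $A$. The map*
$$P\longmapsto P':=I^-(\varphi(A\cap P))$$
*is a bijection onto the TIPs of $M'$, and preserves inclusion in both directions. Moreover, $a\in P$ if and only if $\varphi(a)\in P'$, and $\varphi$ takes chains generating $P$ to chains generating $P'$.*

**Proof.** Let $P=I^-(\gamma)$, with $\gamma$ defined on $[0,\infty)$. Condition 3 gives inductively $s_j\to\infty$ and $a_j\in A$ with $\gamma(s_j)\ll a_j\ll\gamma(s_{j+1})$. This chain generates $P$. In particular, $P=I^-(A\cap P)$.

Conversely, an infinite chain lies on a time-like curve by condition 2, and this curve has no future endpoint by condition 1. So the chain generates a TIP $P$, and
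$$A\cap P=\{a\in A: a\prec a_j\text{ for some }j\}.$$
Thus $P\mapsto A\cap P$ identifies the TIPs, ordered by inclusion, with a family of subsets of $A$ defined by the order alone. The same holds for $A'$, and all claims follow. □

## 5 Space-times with a space-like future infinity

### 5.1 Shadows

**Definition 5.1 (Space-like future infinity).** A space-time $M$ has a *compact space-like future infinity* $\Sigma$ if it is the interior of a manifold with compact connected boundary $\Sigma$, which carries a smooth Lorentzian metric $\bar g$ such that:

- $\bar g$ is conformal to $g$ on $M$;
- $\Sigma$ is space-like;
- every future-inextendible causal curve of $M$ has a future endpoint on $\Sigma$.

We call $\bar g$, or any smooth positive multiple of it, a *representative*. In Gaussian coordinates near $\Sigma$,
$$\bar g=-dt^2+h_t,\qquad (t,y)\in[0,t_0)\times\Sigma,\tag{1}$$
where $t$ decreases towards the future and the $h_t$ are Riemannian metrics. The slices of small positive $t$ are Cauchy surfaces. Extending $h_t$ to small negative $t$ places $\Sigma$ inside a globally hyperbolic space-time, in which we take all futures and pasts.

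The *shadow* of $p\in M$ is the non-empty open set $S(p):=I^+(p)\cap\Sigma$. Since $h_s=h_0+O(t)$ for $s\le t$, there is a constant $C$ such that, for small $t$,
$$B\big(y,(1-Ct)t\big)\subset S(t,y)\subset B\big(y,(1+Ct)t\big).\tag{2}$$
Here $B$ denotes open balls of $h_0$.

A time-like curve ending at $x\in\Sigma$ has past $P_x:=I^-(x)$. So the TIPs are the sets $P_x$, and $p\in P_x$ if and only if $x\in S(p)$. By (2), distinct points $x$ give distinct TIPs. Consequently, every chain generating $P_x$ converges to $x$.

De Sitter space-time is not conical [4]. The mechanism behind conicality ([1, Lemma 5.4], [4, Proposition 3.1]) nevertheless survives at infinity.

**Lemma 5.2 (A shadow determines its event).** *Let $d\ge2$. If $S(p)=S(q)$ and this set is not dense in $\Sigma$, then $p=q$.*

**Proof.** See Appendix A.1. □

### 5.2 Recovering the geometry at infinity

An order isomorphism will give a homeomorphism at infinity that maps countably many shadows to shadows. The next lemma shows that such a map is smooth.

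In a Riemannian manifold, call a sequence of open sets $U_j\ni x$ *round at $x$* if
$$B(y_j,r_j)\subset U_j\subset B\big(y_j,(1+\epsilon_j)r_j\big)$$
for some points $y_j$ and positive numbers $r_j,\epsilon_j\to0$. The balls need not be centred at $x$.

**Lemma 5.3 (Round sets detect conformal maps).** *Let $\psi$ be a homeomorphism between smooth Riemannian manifolds of dimension $m\ge2$. Suppose that every $x$ admits a sequence that is round at $x$ and whose image is round at $\psi(x)$. Then $\psi$ is a smooth conformal diffeomorphism.*

**Proof.** See Appendix A.1. The main input is a theorem of Ntalampekos [19]. □

The finer shape of a shadow carries further information. To leading order, moving an event only translates and dilates its shadow, whereas a trace-free change of $h_t$ makes it elliptical. These effects cannot cancel, so the shape is informative even though the position of the event is unknown.

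**Lemma 5.4 (Shapes of small shadows).** *Let $h_t,h'_t$ be smooth families of metrics on $\Sigma$ with*
$$h'_t-h_t=t^k\kappa+O(t^{k+1}),\qquad k\ge1.$$
*Suppose that $(t_j,y_j)$ and $(t'_j,y'_j)$ tend to $(0,x)$, with $t_j,t_j'>0$. Suppose also that the shadow of $(t_j,y_j)$ for $-dt^2+h_t$ equals the shadow of $(t'_j,y'_j)$ for $-dt^2+h'_t$. Then $\kappa(x)$ is a multiple of $h_0(x)$.*

**Proof.** See Appendix A.1. □

**Theorem 5.5 (Geometry at infinity).** *Let $M$ and $M'$ have compact space-like future infinities $\Sigma$ and $\Sigma'$, with $\dim M\ge3$. Let $\varphi:A\to A'$ be an order isomorphism between future void-free causal sets in them. Then there is a smooth conformal diffeomorphism $\psi:\Sigma\to\Sigma'$ with*
$$\psi(S(a))=S(\varphi(a))\qquad\text{for all }a\in A.\tag{3}$$
*Moreover, the representatives can be chosen so that $\psi^*h'_t-h_t$ vanishes to infinite order at $t=0$.*

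**Proof.** By Lemma 4.2, the equation $(P_x)'=P_{\psi(x)}$ defines a bijection $\psi$ satisfying (3).

Let $(a_j)$ generate $P_x$. Then $a_j\to x$ and $\varphi(a_j)\to\psi(x)$. By (2), the shadows $S(a_j)$ are round at $x$, and their images are round at $\psi(x)$. In particular, they form neighbourhood bases at these two points. So $\psi$ is a homeomorphism, the dimensions agree, and Lemma 5.3 applies.

Now take any representatives with $\psi^*h'_0=h_0$. The same chains satisfy the hypothesis of Lemma 5.4 at every $x$. Hence, for each $k\ge1$,
$$\psi^*h'_t-h_t=t^k\kappa+O(t^{k+1})\ \text{ and }\ \operatorname{tr}_{h_0}\kappa=0\quad\Longrightarrow\quad\kappa=0.\tag{4}$$

It remains to choose representatives for which the trace condition always holds. The metric $w^{4/(d-1)}\bar g$ has zero scalar curvature when $w>0$ solves the conformal wave equation, which is linear. We solve it near $\Sigma$, prescribing $w$ and its normal derivative on $\Sigma$. These data let us give $\Sigma$ any induced metric in its conformal class, and zero mean curvature. Do this in both space-times, with $\psi^*h'_0=h_0$.

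Suppose inductively that $\psi^*h'_t-h_t=t^k\kappa+O(t^{k+1})$. For $k=1$, equality of the mean curvatures gives $\operatorname{tr}\kappa=0$. For $k\ge2$, note that the scalar curvature of (1) is $\operatorname{tr}_{h_t}\partial_t^2h_t$, plus terms quadratic in $\partial_th_t$, plus the scalar curvature of $h_t$. The two scalar curvatures therefore differ by
$$k(k-1)\,t^{k-2}\operatorname{tr}\kappa+O(t^{k-1}),$$
so again $\operatorname{tr}\kappa=0$. By (4), $\kappa=0$, which completes the induction. □

### 5.3 Exact reconstruction of vacuum space-times

**Definition 5.6.** An *asymptotically de Sitter vacuum space-time* is a 3+1-dimensional space-time with a compact space-like future infinity $\Sigma$ such that:

- $\mathrm{Ric}=\Lambda g$ with $\Lambda>0$;
- $\bar g=\Omega^2g$, where $\Omega$ is smooth up to $\Sigma$, with $\Omega=0$ and $d\Omega\neq0$ there;
- $M$ is the maximal globally hyperbolic vacuum development of its Cauchy surfaces.

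By results of Friedrich [22], this class includes the developments of all smooth vacuum data sufficiently close to de Sitter data. It also realizes every conformal structure on every closed connected orientable 3-manifold as a future infinity. We need the following known facts.

**Theorem 5.7 (Fefferman–Graham [23, Chapter 4], Friedrich [22]; see also Hintz [24, Theorem 1.1]).** *Let $M$ be as in Definition 5.6, and let $h_0$ be any metric in the conformal class of $\Sigma$. There is a representative of the form (1), inducing $h_0$, for which*
$$g=\frac{3}{\Lambda t^2}\,(-dt^2+h_t),\qquad h_t=h_0+t^2h^{(2)}+t^3h^{(3)}+O(t^4).\tag{5}$$
*Here $h^{(2)}$ is determined by $h_0$, and $h^{(3)}$ is trace-free. Two such families with the same $h_0$ and $h^{(3)}$ agree for all small $t$.*

**Theorem 5.8 (Order determines the space-time).** *Let $(M,g)$ and $(M',g')$ be asymptotically de Sitter vacuum space-times in the sense of Definition 5.6, with cosmological constants $\Lambda$ and $\Lambda'$. Let $\varphi:A\to A'$ be an order isomorphism between future void-free causal sets in them. Then there is a homothety $\Phi:M\to M'$ with*
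$$\Phi^*(\Lambda'g')=\Lambda g,$$
*and $\Phi(a)=\varphi(a)$ for every $a\in A$ whose shadow is not dense in $\Sigma$. This includes all $a$ to the future of some Cauchy surface, and all $a\in A$ if $M$ is de Sitter space-time.*

**Proof.** Take $\psi$ from Theorem 5.5, and put both metrics in the form (5) with $\psi^*h'_0=h_0$. By Theorem 5.7,
$$\psi^*h'_t-h_t=t^3\kappa+O(t^4)$$
with $\kappa$ trace-free. So $\kappa=0$ by (4), and Theorem 5.7 gives $\psi^*h'_t=h_t$ for small $t$.

Thus $(t,y)\mapsto(t,\psi(y))$ is an isometry between collars of $(M,\Lambda g)$ and $(M',\Lambda'g')$. These collars contain corresponding Cauchy surfaces. By uniqueness of the maximal globally hyperbolic development [25], the map extends to an isometry $\Phi$ of the whole space-times.

By (3), $S(\Phi(a))=\psi(S(a))=S(\varphi(a))$. Lemma 5.2 gives $\Phi(a)=\varphi(a)$ when this shadow is not dense. Late events have small shadows by (2). In de Sitter space-time, every shadow is a ball of radius less than $\pi$ in the unit 3-sphere. □

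Counting events is needed only to fix the one remaining constant.

**Corollary 5.9 (An exact Hauptvermutung).** *Fix $\rho>0$. For each space-time $M$ as in Definition 5.6 with $\Lambda^2<4\pi\rho$, there is a set $\mathscr S_M$ of density-$\rho$ sprinklings that has probability one and consists of future void-free causal sets. These sets can be chosen so that, whenever some $A\in\mathscr S_M$ and $A'\in\mathscr S_{M'}$ are order isomorphic, $M$ and $M'$ are isometric.*

**Proof.** See Appendix A.1. □

In terms of the de Sitter radius $\ell=\sqrt{3/\Lambda}$, the threshold is $\rho\ell^4>9/4\pi$. One event per volume $\ell^4$ is therefore enough.

## 6 Rigidity of Minkowski space-time

Let $\mathbb M$ be Minkowski space-time. For $n$ in the unit sphere $\mathbb S^{d-1}$, put $u_n(t,\vec x)=t-n\cdot\vec x$. Apart from $\mathbb M$ itself, the TIPs and TIFs are the null half-spaces [16]
$$P_{n,c}=\{u_n<c\},\qquad F_{n,c}=\{u_n>c\}.$$
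We have $P_{n,c}\subset P_{m,c'}$ exactly when $n=m$ and $c\le c'$.

For a finite subset $L$ of a poset, let $f(L)$ be its joint future. Let $\operatorname{span}(L)$ be the union of the minimal subsets of $L$ with that joint future. The poset is *conical* if $f(L)$ determines $\operatorname{span}(L)$ [1].

**Proposition 6.1.** *Let $d\ge2$. A sprinkling of $\mathbb M$ at any positive density is almost surely void-free. Every future void-free causal set in $\mathbb M$ is a conical poset.*

**Proof.** See Appendix A.2. □

In the next theorem, the second space-time is not assumed to satisfy a field equation or to have any particular asymptotic form.

**Theorem 6.2 (Order determines Minkowski space-time).** *Let $d\ge3$. Let $M'$ be a globally hyperbolic, null geodesically complete space-time of dimension $d+1$, with $\mathrm{Ric}(v,v)\ge0$ for all null vectors $v$. Then every order isomorphism $\varphi:A\to A'$ between void-free causal sets in $\mathbb M$ and $M'$ is the restriction of a homothety $\mathbb M\to M'$.*

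We outline the argument here and give it in full in Appendix A.2. The half-spaces $P_{n,c}$ and $F_{n,c}$ correspond to disjoint regions of $M'$. When $c=u_n(a)$, these regions touch at $\varphi(a)$, which forces an achronal null geodesic through that point. Galloway's null splitting theorem lets us extend this conclusion from $A'$ to all of $M'$. The energy condition then makes the curvature constant, and only Minkowski space-time has the right causal structure. Finally, Lemma 5.3 applied to the sphere of directions fixes the positions of the events.

For $M'=\mathbb M$, this is a version of the Alexandrov–Zeeman theorem [5] for discrete sets.

## 7 From signalling to geometry

Two tight embeddings of the same causal model have order isomorphic images. Our theorems therefore give the following answer to the question raised in [1].

**Corollary 7.1.** *Let $O$ and $O'$ be tight embeddings of one causal model in $M$ and $M'$, whose images are void-free causal sets. Suppose that the pair of space-times is as in Theorem 5.8 or as in Theorem 6.2. Then there is a homothety $\Phi:M\to M'$. It satisfies $O'=\Phi\circ O$ on all sufficiently late variables in the first case, and on all variables in the second.*

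Under these hypotheses, the affects relations determine the curvature, and the geodesic separations between those variables, up to a choice of unit. Three examples illustrate the assumptions.

**Example 2 (One spatial dimension).** Events of 1+1-dimensional de Sitter space-time correspond to arcs of the circle $\Sigma$, ordered by reverse inclusion. Every homeomorphism of the circle induces a homeomorphism of space-time that preserves $\prec$ and $\ll$, and hence preserves void-free causal sets. So the map $\psi$ in (3) need not be differentiable.

In 1+1-dimensional Minkowski space-time, one can reparametrize the two null coordinates. This moves any chosen event of a causal set while fixing any finite number of others, so positions are not determined.

**Example 3 (The field equations are needed).** Deleting the events to the past of a Cauchy surface leaves a future void-free set future void-free. The metric in a compact region before that surface can then be perturbed without changing the order. The global conclusion of Theorem 5.8 therefore fails in the generality of Theorem 5.5.

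**Example 4 (Equal dimensions are needed in Theorem 6.2).** Consider the flat product $\mathbb M\times\mathbb S^1$. In $\mathbb M$, the proper time from an event to a future-inextendible time-like curve in its chronological future diverges along the curve. It follows that the TIPs of the product are the sets $P\times\mathbb S^1$, and dually for TIFs. It also follows that $A\times\{\text{point}\}$ is void-free whenever $A$ is. The two causal sets have the same order.

## 8 Conclusions

Within the classes considered here, discreteness entails no loss of geometric information. Table 1 summarizes what the order of a void-free causal set determines.

| $M$ | $M'$ | Consequence of an order isomorphism |
|---|---|---|
| Compact space-like future infinity, $d\ge2$ | Same class | Conformal agreement to infinite order at infinity |
| Asymptotically de Sitter vacuum (Definition 5.6) | Same class | Homothety matching all late events |
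| Minkowski, $d\ge3$ | Same dimension, null complete, null convergence | Homothety matching all events |

*Table 1: All space-times are globally hyperbolic. The first two rows need only future void-free sets.*

### 8.1 Open questions

**Finitely many events.** Our proofs use arbitrarily late events, and in the de Sitter case no single observer sees them all. How accurately does the order up to a finite time determine a vacuum metric?

**Space-time structure.** We have not treated black holes, matter fields, or radiating space-times with $\Lambda=0$. We also leave open Corollary 5.9 for $\rho\le\Lambda^2/4\pi$, and Theorem 6.2 for $d=2$.

**Higher-order signalling.** Tightness uses only relations between individual variables. The clustered relations of [1] probe joint futures directly, and might determine geometry in models where no variable signals to another on its own.

## References

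[1] M. Grothus and V. Vilasini, *Characterizing signalling: connections between causal inference and space-time geometry*, arXiv:2403.00916.

[2] V. Vilasini and R. Colbeck, *General framework for cyclic and fine-tuned causal models and their compatibility with space-time*, Phys. Rev. A 106, 032204 (2022).

[3] M. Grothus and V. Vilasini, *Impossibility of superluminal signalling rules out causal loops in conical spacetimes*, arXiv:2606.20476.

[4] E. Ling and C. F. Paganini, *On the conicality of spacetimes*, arXiv:2606.04643.

[5] E. C. Zeeman, J. Math. Phys. 5, 490 (1964); A. D. Alexandrov, Canad. J. Math. 19, 1119 (1967).

[6] S. W. Hawking, A. R. King and P. J. McCarthy, J. Math. Phys. 17, 174 (1976); D. B. Malament, J. Math. Phys. 18, 1399 (1977).

[7] L. Bombelli, J. Lee, D. Meyer and R. D. Sorkin, *Space-time as a causal set*, Phys. Rev. Lett. 59, 521 (1987).

[8] O. Müller, *On the Hauptvermutung of causal set theory*, arXiv:2503.01719.

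[9] A. Mondino and C. Sämann, *Lorentzian Gromov–Hausdorff convergence and pre-compactness*, arXiv:2504.10380.

[10] M. Braun, *Spacetime reconstruction by order and number*, arXiv:2507.01907.

[11] N. Madsen, *On the uniqueness of embeddings of causal sets*, arXiv:2607.05840.

[12] M. Boguñá and D. Krioukov, *Measuring spatial distances in causal sets via causal overlaps*, arXiv:2401.17376.

[13] G. D. Mostow, *Quasi-conformal mappings in n-space and the rigidity of hyperbolic space forms*, Publ. Math. IHÉS 34, 53 (1968).

[14] C. N. Kozameh and E. T. Newman, J. Math. Phys. 24, 2481 (1983); N. Engelhardt and G. T. Horowitz, Class. Quantum Grav. 34, 015004 (2017).

[15] M. Eilat and B. Klartag, *Rigidity of Riemannian embeddings of discrete metric spaces*, Invent. Math. 226, 349 (2021).

[16] R. Geroch, E. H. Kronheimer and R. Penrose, *Ideal points in space-time*, Proc. R. Soc. Lond. A 327, 545 (1972).

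[17] B. O'Neill, *Semi-Riemannian Geometry*, Academic Press (1983).

[18] J. K. Beem, P. E. Ehrlich and K. L. Easley, *Global Lorentzian Geometry*, 2nd ed., Marcel Dekker (1996).

[19] D. Ntalampekos, *Metric definition of quasiconformality and exceptional sets*, arXiv:2111.02918.

[20] J. Väisälä, *Lectures on n-Dimensional Quasiconformal Mappings*, Springer (1971).

[21] T. Liimatainen and M. Salo, *n-harmonic coordinates and the regularity of conformal mappings*, Math. Res. Lett. 21, 341 (2014).

[22] H. Friedrich, J. Geom. Phys. 3, 101 (1986); Commun. Math. Phys. 107, 587 (1986).

[23] C. Fefferman and C. R. Graham, *The Ambient Metric*, Princeton University Press (2012).

[24] P. Hintz, *Asymptotically de Sitter metrics from scattering data in all dimensions*, arXiv:2311.02739.

[25] Y. Choquet-Bruhat and R. Geroch, *Global aspects of the Cauchy problem in general relativity*, Commun. Math. Phys. 14, 329 (1969).

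[26] A. H. Guth and E. J. Weinberg, Nucl. Phys. B 212, 321 (1983).

[27] G. J. Galloway, *Maximum principles for null hypersurfaces and null splitting theorems*, Ann. Henri Poincaré 1, 543 (2000).

[28] J. Lafuente López, *A geodesic completeness theorem for locally symmetric Lorentz manifolds*, Rev. Mat. Univ. Complut. Madrid 1, 101 (1988).

## A Proofs of results

### A.1 Proofs for Section 5

**Proof of Lemma 5.2.** Write $S=S(p)=S(q)$ and $U=\Sigma\setminus\overline S$. Call $x\in\partial U$ *accessible* if it lies on the boundary of a smooth open ball $W\subset U$.

For $y\in U$, any point of $\overline S$ nearest to $y$ is accessible, as one sees by centring a small ball on a minimizing geodesic. So accessible points are dense in $\partial U$. Now $\partial U$ separates the non-empty open sets $U$ and $S$, whereas removing one point does not disconnect $\Sigma$ when $d\ge2$. Hence there are two distinct accessible points $x_1,x_2$.

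Let $x$ be accessible, with ball $W$. Then $x\in\overline S\setminus S$, so a null geodesic $\gamma$ runs from $p$ to $x$. For $r\in\gamma$ just before $x$, the light cone of $r$ is smooth at $x$ and transverse to $\Sigma$. Near $x$, the shadow $S(r)$ is therefore a smooth domain, whose outward normal at $x$ points along the projection of $\dot\gamma$ to $\Sigma$.

Since $S(r)\subset S$ is disjoint from $W$, this normal is the inward normal of $W$. So $W$ determines the direction of $\gamma$ at $x$. The same argument applies to $q$, which therefore lies on the same null geodesic.

We obtain null geodesics $\gamma_1,\gamma_2$, ending at $x_1,x_2$, each of which contains $p$ and $q$. Suppose $p\ne q$, say $p\prec q$. Their directions at $q$ differ because $x_1\ne x_2$. Following $\gamma_1$ from $p$ to $q$, and then $\gamma_2$ to $x_2$, gives a broken null geodesic. Thus $x_2\in I^+(p)$, contradicting $x_2\notin S$. □

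**Proof of Lemma 5.3.** The *eccentricity* of a bounded open set $U\subset\mathbb R^m$ is the infimum of those $H\ge1$ for which $B(y,r)\subset U\subset B(y,Hr)$ for some $y,r$. We use the following result.

> **[19, Theorem 1.2].** Let $f$ be an orientation-preserving topological embedding of an open subset of $\mathbb R^m$ into $\mathbb R^m$, with $m\ge2$. Suppose there is $H$ such that every point lies in open sets $U_j$, with diameters tending to zero, for which $U_j$ and $f(U_j)$ have eccentricity at most $H$. Then $f$ is quasiconformal.

Work in small connected charts that are 2-bi-Lipschitz, oriented so that $\psi$ preserves orientation. In such charts, round sequences eventually have eccentricity at most $5$. So $\psi$ is locally quasiconformal. In particular, it lies in $W^{1,m}_{\rm loc}$ and is differentiable almost everywhere, with invertible differential [20].

Let $x$ be such a point. Use normal coordinates at $x$ and $\psi(x)$, and put $L=D\psi(x)$. Take $U_j$ as in the hypothesis, with radii $r_j$, and let $r'_j$ be the radii for $\psi(U_j)$.

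On $U_j$ we have $\psi(z)=Lz+o(r_j)$. The width of $\psi(U_j)$ in a unit direction $\nu$ is therefore $2r_j|L^T\nu|+o(r_j)$. By roundness, it is also $2r'_j(1+o(1))$. Hence
$$|L^T\nu|=\lim_j r'_j/r_j$$
is independent of $\nu$, and $L$ is a multiple of an isometry.

Thus $\psi$ is 1-quasiconformal for the Riemannian metrics. Such a homeomorphism is a smooth conformal diffeomorphism. For $m\ge3$, this is the regularity theorem going back to Lelong-Ferrand and Iwaniec; see [21]. For $m=2$, it is Weyl's lemma in isothermal coordinates. □

**Proof of Lemma 5.4.** Choose a chart in which $h_0(x)$ is the identity matrix, and write $\kappa$ for the matrix $\kappa(x)$. Put $G(s,z)=h_s(z)^{-1/2}$, and define $G'$ from $h'$ in the same way. As $(s,z)\to(0,x)$,
$$G=\mathrm{Id}+o(1),\qquad G'-G=-\tfrac12s^k\big(\kappa+o(1)\big).\tag{6}$$

The time-like curves from $(t,y)$ to $\Sigma$ are the curves $\sigma\mapsto(t(1-\sigma),z(\sigma))$, $\sigma\in[0,1]$, with
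$$\dot z=t\,G\big(t(1-\sigma),z\big)\,w(\sigma),\qquad z(0)=y,\tag{7}$$
where $w$ is piecewise smooth and $|w|<1$. Let $E(t,y,w)=z(1)$, and define $E'$ using $G'$. The shadow of $(t,y)$ is the range of $E(t,y,\cdot)$.

The following estimates hold uniformly in $w$ as $(t,y)\to(0,x)$, with all integrals taken over $[0,1]$. Equation (7) and its variational equations give
$$E=y+t\!\int\! w+o(t),\qquad \partial_yE=\mathrm{Id}+o(1),\qquad \partial_tE=\int\! w+o(1).\tag{8}$$
The same estimates hold for $E'$. The right-hand side of (7) has Lipschitz constant $O(t)$ in $z$. So (6) and Gronwall's inequality give
$$E-E'=\tfrac12t^{k+1}\!\int(1-\sigma)^k\kappa\, w\,d\sigma+o(t^{k+1}).\tag{9}$$

Put
$$\alpha_j=t_j-t'_j,\qquad \beta_j=y_j-y'_j,\qquad \tau_j=(t'_j)^{k+1},\qquad D_j=|\alpha_j|+|\beta_j|+\tau_j.$$
Integrate the derivatives in (8) along the segment between the two events, and apply (9) at $(t'_j,y'_j)$. This yields
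$$E(t_j,y_j,w)-E'(t'_j,y'_j,w)=\beta_j+\alpha_j\!\int\! w+\frac{\tau_j}{2}\!\int(1-\sigma)^k\kappa\,w\,d\sigma+o(D_j).\tag{10}$$

Fix a unit vector $\nu$. Since the shadows coincide,
$$\sup_w\ \nu\cdot E(t_j,y_j,w)=\sup_w\ \nu\cdot E'(t'_j,y'_j,w).$$
Let $w_j$ attain the first supremum up to an error $o(\min\{t_j,t'_j,D_j\})$. The first estimate in (8) forces $\nu\cdot\int w_j\to1$, and hence
$$\int|w_j-\nu|^2\le2-2\,\nu\cdot\!\int w_j\longrightarrow0.$$
For $w=w_j$, the $\nu$-component of the left-hand side of (10) is at least $-o(D_j)$. An approximate maximizer of the second supremum also converges to $\nu$ in $L^2$, and gives the opposite inequality. Therefore
$$\alpha_j+\nu\cdot\beta_j+\frac{\tau_j\,\kappa(\nu,\nu)}{2(k+1)}=o(D_j)\qquad\text{for every unit }\nu.$$

Pass to a subsequence along which $(\alpha_j,\beta_j,\tau_j)/D_j$ converges to $(\alpha,\beta,\tau)\neq0$. Then
$$\alpha+\nu\cdot\beta+\frac{\tau\,\kappa(\nu,\nu)}{2(k+1)}=0\qquad\text{for every unit }\nu.$$
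Comparing $\nu$ with $-\nu$ gives $\beta=0$. If $\tau$ vanished, so would $\alpha$, which is impossible. So $\kappa(\nu,\nu)$ is constant on the unit sphere. □

**Proof of Corollary 5.9.** Use the form (5), and put $\ell^2=3/\Lambda$. The hypothesis reads $\frac{4\pi}{3}\rho\ell^4>3$.

*Absence of voids.* This is a covering estimate of the kind used for vacuum bubbles in [26]. Choose a small $\alpha>0$ with
$$\beta:=\tfrac{4\pi}{3}\rho\ell^4(1-3\alpha)^3>3.$$
Fix a small $\delta>0$. For $\epsilon<\alpha\delta$, choose $O(\epsilon^{-3})$ points $x_i$ such that every point of $\Sigma$ is within $\epsilon$ of one of them. Set
$$R_i=\{(t,y):\ \epsilon/\alpha<t<\delta,\ \ \operatorname{dist}(y,x_i)<(1-2\alpha)t\}.$$

If $\delta$ is small enough, (2) shows that the shadow of each point of $R_i$ contains all points within $\epsilon$ of $x_i$. Also $\rho\operatorname{vol}(R_i)\ge\beta\log(\alpha\delta/\epsilon)$. So the probability that some $R_i$ contains no sprinkled point is $O(\epsilon^{\beta-3})$, which tends to zero with $\epsilon$.

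Almost surely, then, for every small rational $\delta$ the shadows of the points of $A$ with $t<\delta$ cover $\Sigma$. By (2), each $x\in\Sigma$ is a limit of points of $A\cap P_x$. For $p\in P_x$, the set $I^+(p)$ is a neighbourhood of $x$, so it contains one of them. This is condition 3.

*The scale.* For a continuous function $f>0$ on $\Sigma$ and a small fixed $t_1$, consider the regions $\{\epsilon f(y)\le t\le t_1\}$. As $\epsilon\to0$ they increase, and their volume is asymptotic to $\frac13\ell^4\epsilon^{-3}\int_\Sigma f^{-3}$. By the strong law of large numbers, the ratio of the number of sprinkled points to the volume tends to $\rho$. Almost surely, this holds for all $f$ in a countable dense family.

If $\tilde t$ is the coordinate belonging to any other choice of $h_0$, then $t/\tilde t$ extends to a positive continuous function at $\Sigma$. Squeezing between the regions above gives the same limit $\rho$ for $\{\epsilon\le\tilde t\le\tilde t_1\}$, simultaneously for all such choices. Let $\mathscr S_M$ consist of the future void-free sprinklings with this property.

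Given an isomorphism between $A\in\mathscr S_M$ and $A'\in\mathscr S_{M'}$, take $\Phi$ from Theorem 5.8. For small $t_1$, it maps $\{\epsilon\le t\le t_1\}$ onto the corresponding region of $M'$, and matches the sprinkled points of the two regions bijectively. It multiplies volumes by $(\Lambda/\Lambda')^2$. Both densities equal $\rho$, so $\Lambda=\Lambda'$. □

### A.2 Proofs for Section 6

**Proof of Proposition 6.1.** For the first claim, use countability and time reversal. It suffices to fix $p\in\mathbb M$ and $\epsilon>0$, and to show that almost surely $A$ meets $I^+(p)\cap\{u_n<u_n(p)+\epsilon\}$ for every $n$. Take $p=0$.

For large $R$, cover $\mathbb S^{d-1}$ by $O(R^{(d-1)/2})$ caps of diameter less than $\sqrt{\epsilon/2R}$ and area comparable to $R^{-(d-1)/2}$. To each cap associate the cell
$$\{(t,rm):\ m\text{ in the cap},\ R<r<2R,\ 0<t-r<\epsilon/2\}.$$
This cell lies in $I^+(0)$. For $n$ in the cap, we have $u_n=t-r+\frac r2|m-n|^2<\epsilon$ on the cell. Each cell has volume comparable to $R^{(d+1)/2}$. So the probability that some cell is empty tends to zero as $R\to\infty$.

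For the second claim, let $L,\tilde L\subset A$ be finite, and take joint futures $f$ in $\mathbb M$. Suppose $q\in f(L)\setminus f(\tilde L)$. Then $u_n(q)<u_n(e)$ for some $e\in\tilde L$ and some $n$. Condition 3 gives a point of $A$ in $I^+(q)\cap P_{n,u_n(e)}$, and this point lies in $f(L)\setminus f(\tilde L)$.

So joint futures agree in $A$ exactly when they agree in $\mathbb M$. Spans are therefore the same in both posets, and $A$ inherits conicality from $\mathbb M$ [1, Lemma 5.4]. □

**Proof of Theorem 6.2.** A *null line* is an inextendible achronal null geodesic. We use four known results.

- **(a)** Let a null complete space-time satisfy $\mathrm{Ric}(v,v)\ge0$ for null $v$, and let $\eta$ be a null line. The components of $\partial I^-(\eta)$ and $\partial I^+(\eta)$ containing $\eta$ coincide, and form a smooth, properly embedded, achronal hypersurface [27, Theorem IV.1 and the remark following it].
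- **(b)** In dimension at least three, let $\eta$ be a complete null geodesic without conjugate points, with $\mathrm{Ric}(\dot\eta,\dot\eta)\ge0$. Then $g(R(w,\dot\eta)\dot\eta,w)=0$ for all $w\perp\dot\eta$ [18, Chapter 12].
- **(c)** A connected Lorentzian manifold of dimension at least three has constant curvature if $g(R(w,v)v,w)=0$ for all null $v$ and all $w\perp v$. This is [17, Proposition 8.28] together with Schur's lemma.
- **(d)** A locally symmetric, null complete Lorentzian manifold is geodesically complete [28].

Let $P'_{n,c}$ and $F'_{n,c}$ be the TIPs and TIFs of $M'$ given by Lemma 4.2 and its time reverse. The TIP corresponding to $\mathbb M$ contains all others, and every point lies in a TIP. So $M'$ is itself a TIP, and dually a TIF. In particular, every compact subset of $M'$ lies in $I^+(\varphi(a))\cap I^-(\varphi(b))$ for some $a,b\in A$.

The sets $P'_{n,c}$ and $F'_{n,c}$ are disjoint, since a common point would give $b\prec a$ in $A$ with $u_n(a)<c<u_n(b)$. It follows that
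$$K_{n,c}:=\overline{P'_{n,c}}\cap\overline{F'_{n,c}}$$
is achronal. Indeed, a point chronologically between two of its points would lie in both $P'_{n,c}$ and $F'_{n,c}$.

*Step 1: Limits.* Let $(n_j,c_j)\to(n,c)$, and let $\gamma$ be a future-inextendible limit of causal curves $\gamma_j\subset\overline{P'_{n_j,c_j}}$. We claim that $\gamma\subset\overline{P'_{n,c}}$.

If $\varphi(a)\in I^-(\gamma)$, then $\varphi(a)\in P'_{n_j,c_j}$ for infinitely many $j$, so $u_n(a)\le c$. The TIP of $\mathbb M$ corresponding to $I^-(\gamma)$ is the past of these points $a$, and hence lies in $P_{n,c}$. Thus $I^-(\gamma)\subset P'_{n,c}$, proving the claim.

Now suppose $p_j\in\overline{P'_{n_j,c_j}}$ and $p_j\to p$. After moving $p_j$ slightly into the past, it is the initial point of a future-inextendible time-like curve in $P'_{n_j,c_j}$. Taking a limit curve yields two conclusions:

- the set of triples $(n,c,p)$ with $p\in\overline{P'_{n,c}}$ is closed;
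- each point of $\overline{P'_{n,c}}$ starts a future-inextendible causal curve in that set.

The dual statements hold for $F'_{n,c}$. For $a\in A$, we have $\varphi(a)\in P'_{n,c}$ when $c>u_n(a)$, and $\varphi(a)\in F'_{n,c}$ when $c<u_n(a)$. Therefore
$$\varphi(a)\in K_{n,u_n(a)}\qquad\text{for all }n.\tag{11}$$

*Step 2: Null lines.* Let $p\in K_{n,c}$. Join at $p$ a past-inextendible causal curve in $\overline{F'_{n,c}}$ and a future-inextendible one in $\overline{P'_{n,c}}$. The resulting curve lies in $K_{n,c}$, so it is a null line $\eta(n,c,p)$. Its two halves were chosen independently and must meet without a corner. Hence each half is unique.

Call $p$ *regular* if for every $n$ there is a $c$ with $p\in K_{n,c}$. For regular $p$, consider the map sending $n$ to the direction of $\eta(n,c,p)$ at $p$.

- It is independent of $c$, by uniqueness of the future half and because $P'_{n,c}$ increases with $c$.
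- It is injective, because the TIP $I^-(\eta)\subset P'_{n,c}$ determines $n$.
- It is continuous. Choose $a,b$ with $\varphi(a)\ll p\ll\varphi(b)$, which gives the bounds $u_n(a)<c<u_n(b)$. If $n_j\to n$, pass to a subsequence along which the $c_j$ and the directions converge. Step 1 and uniqueness identify the limiting direction as the one assigned to $n$.

The null directions at $p$ form a sphere of dimension $d-1$. By invariance of domain, the map is onto. So every null geodesic through a regular point is a null line. By (11), all points of $A'$ are regular.

*Step 3: $M'$ is simply connected.* The universal cover $\pi:\tilde M\to M'$ is globally hyperbolic. Let $\tilde p$ be a lift of a point $p\in A'$. The boundary of $I^+(\tilde p)$ lies on null geodesics from $\tilde p$, whose projections avoid $I^+(p)$ by Step 2. So $I^+(\tilde p)$ is a component of $\pi^{-1}(I^+(p))$.

A loop in $I^+(p)$ lifts to a path in this component, whose endpoints are related by a deck transformation $T$. The components $I^+(\tilde p)$ and $I^+(T\tilde p)$ then meet, so they coincide. Global hyperbolicity gives $T\tilde p=\tilde p$, and the loop is contractible. Every loop lies in some such $I^+(p)$.

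*Step 4: Every point is regular.* Fix $n$ and $a\in A$. Put $c=u_n(a)$ and $\eta=\eta(n,c,\varphi(a))$. Then $I^-(\eta)=P'_{n,c^*}$ for some $c^*\le c$.

For any $c'<c$, the time reverse of condition 3 gives $b\in A$ with $b\ll a$ and $u_n(b)>c'$. Since $\varphi(b)\in I^-(\eta)$, we get $c^*>c'$. Therefore $I^-(\eta)=P'_{n,c}$, and dually $I^+(\eta)=F'_{n,c}$.

By (a), there is a connected, properly embedded, achronal hypersurface $N\subset K_{n,c}$. Since $M'$ is simply connected, $M'\setminus N$ has two components. One contains $I^-(N)$ and the other contains $I^+(N)$.

Let $q$ lie in the first component. As $M'$ is a TIP, a future-directed time-like curve runs from $q$ into $I^+(N)$. It must cross $N$, so $q\in I^-(N)\subset P'_{n,c}$. Together with the dual argument, this gives
$$M'=\overline{P'_{n,c}}\cup\overline{F'_{n,c}}\qquad\text{for all }c\in u_n(A).\tag{12}$$

By condition 3, $u_n(A)$ is dense in $\mathbb R$. For any $p\in M'$, the sets
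$$\{c:p\in\overline{P'_{n,c}}\}\qquad\text{and}\qquad\{c:p\in\overline{F'_{n,c}}\}$$
are non-empty and closed, and by (12) they cover $\mathbb R$. So they intersect, and $p$ is regular.

*Step 5: $M'$ is Minkowski space-time.* Every null geodesic is now complete and achronal, and hence free of conjugate points. By (b) and (c), $M'$ has constant curvature. By (d), it is complete.

Being simply connected, $M'$ is Minkowski space-time, de Sitter space-time, or the universal cover of anti-de Sitter space-time [17, Chapter 8]. The last is not globally hyperbolic, and the second is not a TIP. We may therefore take $M'=\mathbb M$.

*Step 6: The sphere of directions.* The correspondence of TIPs preserves inclusion in both directions. So there is a bijection $\theta$ of $\mathbb S^{d-1}$ such that the family $\{P_{n,c}\}_c$ is mapped onto $\{P_{\theta(n),c}\}_c$. Put
$$C(a,b)=\{n:u_n(a)<u_n(b)\}.$$
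This is the set of $n$ for which some $P_{n,c}$ contains $a$ but not $b$. Hence
$$\theta(C(a,b))=C(\varphi(a),\varphi(b))\qquad\text{for all }a,b\in A.\tag{13}$$

Fix $n$, a point $b=(t_b,\vec x_b)\in A$, and $c<u_n(b)$. Let the chain $a_j=(t_j,\vec x_j)$ generate $P_{n,c}$. Then $t_j\to\infty$ and
$$t_j-c<n\cdot\vec x_j\le|\vec x_j|\le t_j+O(1),$$
so $\vec x_j/t_j\to n$. The sets
$$C(a_j,b)=\{m:\ m\cdot(\vec x_j-\vec x_b)>t_j-t_b\}$$
are therefore round caps that contain $n$ and whose radii tend to zero. The same argument for the chain $\varphi(a_j)$ shows that their images are round caps shrinking to $\theta(n)$.

Thus $\theta$ is a homeomorphism. Since $d-1\ge2$, Lemma 5.3 makes it a conformal diffeomorphism of the sphere. It is therefore induced by an orthochronous Lorentz transformation. Composing $\varphi$ with the inverse of that transformation, we may assume $\theta=\mathrm{id}$.

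*Step 7: The positions.* For space-like separated $a,b$, the cap $C(a,b)$ determines $a-b$ up to a positive factor. So (13) gives
$$\varphi(a)-\varphi(b)=\mu_{ab}\,(a-b),\qquad\mu_{ab}>0.$$

Let $A_0\subset A$ be finite. Choose $n$ and $c<\min u_n(A_0)$, and let $z$ be a sufficiently late element of a chain generating $P_{n,c}$. Then $z$ is space-like separated from all of $A_0$. It also lies on no line through two points of $A_0$, because these lines are not null and the chain escapes in a null direction. Choose $\tilde z$ in the same way for $A_0\cup\{z\}$.

For $a\in A_0$, the triangle $a,z,\tilde z$ is non-degenerate and has space-like sides. Its image under $\varphi$ has sides parallel to these, so $\mu_{az}=\mu_{z\tilde z}$. Hence
$$\varphi(a)=\varphi(z)+\mu_{z\tilde z}\,(a-z)\qquad\text{for all }a\in A_0.$$
A map of this form is determined by its values at two points, so the same map works for every $A_0$ containing two fixed points of $A$. Thus $\varphi$ is the restriction of a dilation followed by a translation. □
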